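# Quasi-optimality of Rayleigh–Ritz-type contour integral eigensolvers with a complex Gaussian input, truncated SVD and inexact solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error analyses of contour integral-based eigensolvers bound the distance from the target eigenvectors to a filtered subspace. Bounds for the computed eigenvectors need the further hypothesis that spurious Ritz values stay away from the target eigenvalues. We prove that, for a complex Gaussian input matrix, this separation holds with high probability, also after a truncated singular value decomposition (SVD). Under the usual moment condition on the quadrature rule, the result covers the Beyn-type and Arnoldi-type methods for every regular pencil $zB-A$. It covers the SS–RR method and FEAST when $B$ is Hermitian positive definite and any SVD uses the $B$-inner product.

Once the subspace error $\varepsilon$ is below $1/K$, the output contains an invariant pair with error at most $K\varepsilon$. The constant $K$ is independent of the quadrature rule, the number of iterations and the truncation level. Arbitrary errors in the moments are allowed if they are $K$ times smaller than the singular value gap at the truncation. In general $K$ is not explicit. With one moment and target Jordan blocks of bounded size, it is polynomial in the dimension and a condition number. Without truncation it grows at most exponentially in the number of moments, and such growth does occur.

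## 1 Introduction

Let $zB-A$ be a regular pencil with $A,B\in\mathbb C^{n\times n}$, and let $\Omega\subset\mathbb C$ be a bounded region. We study how accurately contour integral-based methods solve

$$A x=\lambda Bx,\qquad x\neq0,\qquad \lambda\in\Omega. \tag{1}$$

These methods go back to Sakurai and Sugiura [14]. They solve linear systems with $L$ right-hand sides at $N$ quadrature points, form $M$ moments of the solutions, and extract eigenpairs from the span of the moments. The family includes the block SS–RR method [6], FEAST [13], the block SS–Arnoldi method [7] and the Beyn method [1]. The moments are numerically dependent, so most implementations first compress them by a truncated SVD.

Imakura, Du and Sakurai [9] showed that all of these are projection methods on a filtered block Krylov subspace, and they added the block SS–Beyn method. Their error bounds, which extend [8, 18], control the subspace and the residual of the exact eigenvector in the projected problem. They omit the truncation, and they do not bound the error of the computed eigenpairs.

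The obstacle is a known weakness of the Rayleigh–Ritz procedure. The subspace is larger than the target eigenspace, and the extra directions produce spurious Ritz values. If one of them lies near a target eigenvalue, the Ritz vectors can be wrong however accurate the subspace is. Jia and Stewart [10] proved convergence under a *uniform separation* hypothesis that excludes this. Recent analyses of filtered iterations still contain the separation as an uncontrolled quantity [12].

Three works come closest to removing the hypothesis. Shao [16] avoids it for simple eigenvalues by changing the algorithm to use an independent Gaussian test space. Shah [15] bounds the least singular value of a compression to a Haar-distributed subspace, which is the case of no filter, one moment and no truncation. Epperly, Lin and Nakatsukasa [5] analyze truncation and noise for the smallest eigenvalue of a Hermitian problem.

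In this paper, we prove the separation for the standard extraction, using only the randomness of a complex Gaussian input matrix. The pencil may be nonnormal and defective, and for the Beyn-type and Arnoldi-type methods it may have infinite eigenvalues. With probability $1-\delta$, the output is as accurate as the subspace up to a factor $K$. This requires that the subspace error be below $1/K$ and that the errors in the moments be $K$ times smaller than the singular value gap at the truncation.

Let $\kappa$ be the condition bound defined in Section 2 and $\eta$ the size of the largest target Jordan block. Theorem 1 gives the following values of $K$.

- For any $M$ and any truncation, $K=K_0(n,\kappa)\,\delta^{-d(n)}$. These constants are not explicit.
- For $M=1$ and any truncation, $K=(\kappa n/\delta)^{O(\eta)}$.
- For any $M$ without truncation, $K=(\kappa n/\delta)^{O(\eta^2M)}$.

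None of these depends on the filter. Theorem 2 shows that exponential growth in $M$ occurs, so the savings from higher moments have a price in the worst case. The result is false for a real Gaussian input. We do not treat the Petrov–Galerkin-type SS–Hankel method.

Section 2 describes the methods. Section 3 reduces their accuracy to a separation property, which Section 4 establishes. Section 5 gives the error bounds, Section 6 shows their limits, and Section 7 concludes.

We write $\|\cdot\|$ for the spectral norm and $\mathcal R(\cdot)$ for the range. Singular values $\sigma_i(\cdot)$ are in decreasing order and are continued by zeros. A *standard Gaussian* matrix has independent circular complex normal entries of variance one. The letter $c$ denotes positive absolute constants that may change from line to line, and $0<\delta<1$.

## 2 Contour integral-based eigensolvers with low-rank approximation

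### 2.1 Structure of the moments

Write the Weierstrass form as $\widetilde P^{\rm H}(zB-A)Q=(zI-J)\oplus(zJ_\infty-I)$, and let $\eta_\infty$ be the nilpotency index of $J_\infty$. Fix a number $\lambda_\infty\notin\Omega$ and set

$$C:=Q(J\oplus\lambda_\infty I)Q^{-1}.$$

The eigenvalues of $C$ in $\Omega$ and their Jordan chains are those of (1). If $B$ is nonsingular, then $C=B^{-1}A$.

We assume that the quadrature points $z_j$ are not eigenvalues, and that

$$\sum_{j=1}^N\omega_jz_j^i=0\quad(0\le i\le N-2),\qquad M\le N-\max(1,\eta_\infty). \tag{2}$$

Let $F_0:=\sum_j\omega_j(z_jB-A)^{-1}B$, and let $V\in\mathbb C^{n\times L}$ with $L\le n$ be the input matrix. By [9, Theorem 8 and Section 5], the moments after $\ell$ iterations satisfy

$$\sum_{j=1}^N\omega_jz_j^i(z_jB-A)^{-1}BF_0^{\ell-1}V=C^iFV\qquad(0\le i\le M),$$

where $F:=F_0^\ell$ commutes with $C$. The choice in [9] is $\lambda_\infty=0$. This makes no difference, because $\mathcal R(F)$ lies in the part belonging to the finite eigenvalues.

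From now on, $F$ is any fixed matrix that commutes with $C$, $G$ is a fixed nonsingular matrix, $V$ is standard Gaussian, and

$$S=S(V):=[FGV,\ CFGV,\ \dots,\ C^{M-1}FGV]\in\mathbb C^{n\times p},\qquad p:=LM. \tag{3}$$

We take $G=I$ unless stated otherwise. If $T$ is a polynomial in $C$, then

$$T\,S(V)=S(T'V),\qquad T':=G^{-1}TG. \tag{4}$$

### 2.2 The methods

Inexact linear solves give $\widetilde S=S+E$ and $\widetilde S_+=CS+E_+$, where $\|E\|,\|E_+\|\le\xi$. The errors are arbitrary and may depend on $V$.

Let $U_1\Sigma_1W_1^{\rm H}$ be the SVD of $\widetilde S$ truncated to rank $k$. The methods solve the eigenvalue problem of

$$H=U_1^{\rm H}CU_1\qquad\text{or}\qquad H=U_1^{\rm H}\widetilde S_+W_1\Sigma_1^{-1}, \tag{5}$$

and multiply the eigenvectors by $U_1$. We treat the SVD and this small problem as exact.

By [9, Section 4], the second choice is the block SS–Beyn method, and for $M=1$ it is the Beyn method. The first choice with $k=p$ and $\xi=0$ is the block SS–Arnoldi method. For $B=I$, the first choice is also the block SS–RR method, and FEAST is its case $M=1$, $k=L$.

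If $B$ is Hermitian positive definite, the change of variables $x\mapsto B^{1/2}x$ brings the last two methods to the same form with $G=B^{1/2}$. All norms, and the SVD, then refer to the $B$-inner product.

### 2.3 Measures of accuracy

Let $\Lambda$ be a nonempty set of target eigenvalues, usually all those in $\Omega$. Let $m$ be their total multiplicity and $\eta$ the size of their largest Jordan block. Let $P$ be their spectral projector for $C$, let $X$ be an orthonormal basis of $\mathcal R(P)$, and put $C_1:=X^{\rm H}CX$. The matrix

$$T(z):=(C-zI)(I-P)+P$$

is a polynomial in $C$, and it is nonsingular for $z\in\Lambda$. We fix $\kappa\ge2$ such that

$$\begin{gathered}\|C\|,\ \|P\|,\ \|G^{\pm1}\|,\ \|T(\lambda)^{\pm1}\|\le\kappa\quad(\lambda\in\Lambda),\\ \|(zI-C_1)^{-1}\|\le\kappa\operatorname{dist}(z,\Lambda)^{-\eta}\quad(0<\operatorname{dist}(z,\Lambda)\le1).\end{gathered} \tag{6}$$

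The last bound holds if $\kappa$ is at least $\eta$ times the condition number of a Jordan basis of $C_1$. Thus $\kappa$ involves neither the filter nor the gaps between target eigenvalues.

We measure the quality of the computed subspace by

$$\varepsilon:=\|(I-U_1U_1^{\rm H})X\|+\xi\,\|\Sigma_1^{-1}U_1^{\rm H}X\|. \tag{7}$$

For exact solves, $\varepsilon$ is the smallest error in $X$ that any extraction from $\mathcal R(U_1)$ can attain.

**Definition 1.** The input $V$ is *$K$-good at rank $k$* if the following holds for both matrices in (5) and for all $\xi,E,E_+$. Whenever

$$\sigma_k(\widetilde S)-\sigma_{k+1}(\widetilde S)>K\xi\qquad\text{and}\qquad K\varepsilon<1, \tag{8}$$

there are $Z\in\mathbb C^{k\times m}$ and $\widetilde C_1\in\mathbb C^{m\times m}$ with

$$HZ=Z\widetilde C_1,\qquad\|U_1Z-X\|\le K\varepsilon,\qquad\|\widetilde C_1-C_1\|\le K\varepsilon. \tag{9}$$

In (9), $Z$ has full rank. Hence $m$ of the computed eigenvalues are those of a $K\varepsilon$-perturbation of $C_1$, and their invariant subspace is accurate to $K\varepsilon$.

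The gap condition in (8) is mild. For exact solves, truncation at any threshold satisfies it. For inexact solves, the thresholds that violate it form a set of length at most $pK\xi$.

## 3 Theoretical preliminaries for the error analysis

### 3.1 Reduction to a separation property

We call $k$ a *cut* if $\sigma_k(S)>\sigma_{k+1}(S)$. For a cut $k$, let $\mathcal U_k$ be the span of the first $k$ left singular vectors of the exact matrix $S$.

If $U_0=[X,X_2]$ has orthonormal columns, then $X_2^{\rm H}P=O$. With $C_2:=X_2^{\rm H}CX_2$, this gives

$$U_0^{\rm H}CU_0=\begin{pmatrix}C_1&*\\O&C_2\end{pmatrix},\qquad U_0^{\rm H}T(z)U_0=\begin{pmatrix}I&*\\O&C_2-zI\end{pmatrix}. \tag{10}$$

The eigenvalues of $C_2$ are the unwanted Ritz values on $\mathcal R(U_0)$.

**Definition 2.** Let $\beta\ge1$. A subspace $\mathcal U$ is *$\beta$-separated* if

$$\|(C_2-\lambda I)^{-1}\|\le\beta\qquad(\lambda\in\Lambda)$$

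for every orthonormal $U_0=[X,X_2]$ within distance $1/\beta$ of an orthonormal basis of $\mathcal U$.

**Proposition 1.** *Let $U$ be an orthonormal basis of $\mathcal U$, and let $\beta_0\ge1$. If $\|(U^{\rm H}T(\lambda)U)^{-1}\|\le\beta_0$ for all $\lambda\in\Lambda$, then $\mathcal U$ is $4\kappa\beta_0$-separated.*

*Proof.* The hypothesis does not depend on the basis. If $\|U-U_0\|\le1/(4\kappa\beta_0)$, then the two compressions of $T(\lambda)$ differ by at most $1/(2\beta_0)$. Hence $\|(U_0^{\rm H}T(\lambda)U_0)^{-1}\|\le2\beta_0$. By (10), $(C_2-\lambda I)^{-1}$ is a block of this inverse. ∎

The next proposition uses Stewart's Riccati argument [17], as does [10].

**Proposition 2.** *Suppose that $k$ is not a cut, or that $\mathcal U_k$ is $\beta$-separated. Then $V$ is $K$-good at rank $k$ for every $K\ge84m^2\kappa^4(2\beta)^{2\eta}$.*

*Proof.* Assume (8). By Weyl's inequality, $k$ is a cut. By Wedin's theorem [19], the sine of the largest angle between $\mathcal R(U_1)$ and $\mathcal U_k$ is at most

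$$\frac{\xi}{\sigma_k(\widetilde S)-\sigma_{k+1}(S)}\le\frac1{K-1}.$$

Let $X_1$ be the orthonormal polar factor of $U_1U_1^{\rm H}X$, and let $X_2$ be an orthonormal basis of $\mathcal R(U_1)\cap\mathcal R(X)^\perp$. Then $[X_1,X_2]$ is an orthonormal basis of $\mathcal R(U_1)$, and

$$\|X_1-X\|\le2\varepsilon,\qquad\|(X_1^{\rm H}X)^{-1}\|\le2.$$

The orthonormal matrix $[X,X_2]$ is therefore within $2/K+2\varepsilon\le1/\beta$ of an orthonormal basis of $\mathcal U_k$. Hence $\|(C_2-\lambda I)^{-1}\|\le\beta$ for $\lambda\in\Lambda$.

On the union of the closed discs of radius $1/(2\beta)$ centered at $\Lambda$, we have $\|(C_2-zI)^{-1}\|\le2\beta$. The inverse of $\mathcal L(Y):=C_2Y-YC_1$ is given by an integral over the boundary of this union:

$$\mathcal L^{-1}(R)=\frac1{2\pi\rm i}\oint(C_2-zI)^{-1}R\,(zI-C_1)^{-1}\,{\rm d}z.$$

The boundary has length at most $\pi m/\beta$, so $\|\mathcal L^{-1}\|\le\gamma:=m\kappa(2\beta)^\eta$. Note that $K\ge84\kappa^2\gamma^2$.

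The matrix $\Delta:=H-U_1^{\rm H}CU_1$ is either zero or $U_1^{\rm H}(E_+-CE)W_1\Sigma_1^{-1}$. Thus $\|\Delta\|\le2\kappa/K$ and $\|\Delta U_1^{\rm H}X\|\le2\kappa\varepsilon$. Write $H=(H_{ij})$ in the basis $[X_1,X_2]$. Comparison with (10) gives

$$\|H_{11}-C_1\|,\ \|H_{21}\|\le8\kappa\varepsilon,\qquad\|H_{22}-C_2\|\le2\kappa/K,\qquad\|H_{12}\|\le2\kappa.$$

Consider the map

$$Y\mapsto\mathcal L^{-1}\bigl(-H_{21}-(H_{22}-C_2)Y+Y(H_{11}-C_1)+YH_{12}Y\bigr)$$

on the ball of radius $r:=16\kappa\gamma\varepsilon$. It sends the ball into itself, because

$$\gamma(2\kappa/K+8\kappa\varepsilon+2\kappa r)\le42\kappa^2\gamma^2/K\le1/2.$$

By Brouwer's theorem it has a fixed point $Y$, and this satisfies $H_{21}+H_{22}Y=Y(H_{11}+H_{12}Y)$. Define $Z$ by $U_1Z=X_1+X_2Y$, and put $\widetilde C_1=H_{11}+H_{12}Y$. Then $HZ=Z\widetilde C_1$. The two errors in (9) are at most $2\varepsilon+r$ and $8\kappa\varepsilon+2\kappa r$, and both are at most $K\varepsilon$. ∎

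### 3.2 Probabilistic tools

We use four known facts. In the first two, $f$ is a nonzero polynomial of degree at most $d$, evaluated at a real standard normal vector.

**(P1)** (Carbery and Wright [2].) $\Pr(|f|\le\alpha\|f\|_{L^2})\le cd\,\alpha^{1/d}$. For complex coefficients, apply the real statement to the real or imaginary part.

**(P2)** (Kelley and Meka [11, Lemma 1.6], building on an inequality of Kane.) If $f$ is real, then with probability at least $1-\delta$,
$$\|\nabla^jf\|_F\le(cd^3/\delta)\,\|\nabla^{j-1}f\|_F\qquad(1\le j\le d).$$

**(P3)** $\Pr(\|V\|_F>n/\sqrt\delta)\le\delta$ by Markov's inequality. A $k\times k$ standard Gaussian matrix $V_{11}$ satisfies $\Pr(\|V_{11}^{-1}\|>\sqrt{k/\delta})\le\delta$ [4].

**(P4)** If $g$ is a fixed matrix with $\|g-I\|\le1/2$, then the laws of $gV$ and $V$ differ by at most $cn\|g-I\|$ in total variation. This follows from Pinsker's inequality, since the relative entropy is $L\sum_i(\sigma_i(g)^2-1-\log\sigma_i(g)^2)$.

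## 4 Separation of the spurious Ritz values

In Sections 4.1 and 4.2, $T$ is a fixed nonsingular polynomial in $C$, and $\mu\ge2$ satisfies

$$\|T^{\pm1}\|,\ \|T'^{\pm1}\|\le\mu. \tag{11}$$

For $T=T(\lambda)$ we can take $\mu=\kappa^3$.

### 4.1 Any number of moments and any truncation

We move the input along the flow $e^{sT'}$, in analogy with the continuous QR flow [3]. For most complex times $s$, the singular vectors nearly triangularize $T$, so their compressions are nonsingular. A rational function of bounded degree then carries this information back to $s=0$.

**Proposition 3.** *There are constants $\beta_1=\beta_1(n,\mu)$ and $d_1=d_1(n)$ such that, with probability at least $1-\delta$,*
$$\|(U^{\rm H}TU)^{-1}\|\le\beta_1\delta^{-d_1}$$
*for every cut $k$ and every orthonormal basis $U$ of $\mathcal U_k$.*

*Proof.* Let $V_0$ be an independent $n\times n$ standard Gaussian matrix. Put $\mathbf V=[V,V_0]$ and, for $t>0$,

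$$\Theta(\mathbf V):=SS^{\rm H}+t^2GV_0V_0^{\rm H}G^{\rm H}.$$

Almost surely $\Theta$ has eigenvalues $\theta_1>\dots>\theta_n>0$, with orthonormal eigenvectors $u_1,\dots,u_n$. By (4),

$$\Theta(e^{sT'}\mathbf V)=e^{sT}\,\Theta(\mathbf V)\,e^{\bar sT^{\rm H}}\qquad(s\in\mathbb C).$$

For $\mathcal I\subset\{1,\dots,n\}$, let $U_{\mathcal I}=[u_i\mid i\in\mathcal I]$, and define

$$\mathcal N(\mathbf V):=\prod_{\mathcal I}\det(U_{\mathcal I}^{\rm H}TU_{\mathcal I}).$$

Below, $c_0,c_1,c_2$ are positive and depend only on $n$ and $\mu$.

*Step 1: $\mathcal N$ is rational of bounded degree.* We have

$$u_iu_i^{\rm H}=\prod_{j\ne i}\frac{\Theta-\theta_jI}{\theta_i-\theta_j},\qquad\det(U_{\mathcal I}^{\rm H}TU_{\mathcal I})=\det(\Pi_{\mathcal I}T\Pi_{\mathcal I}+I-\Pi_{\mathcal I}),$$

where $\Pi_{\mathcal I}=\sum_{i\in\mathcal I}u_iu_i^{\rm H}$. Let $b$ be the discriminant $\prod_{i<j}(\theta_i-\theta_j)^2$ raised to the power $2n2^n$. Then $a:=b\,\mathcal N$ is a polynomial in the entries of $\Theta$ and in the $\theta_i$, and it is symmetric in the $\theta_i$. Hence $a$ and $b$ are polynomials in the real and imaginary parts of $\mathbf V$. Their degrees are bounded by some $d=d(n)$, and $b\not\equiv0$.

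*Step 2: $\mathcal N$ is not small somewhere along the flow.* Fix a $\mathbf V$ for which $\Theta=\Theta(\mathbf V)$ is positive definite with simple eigenvalues. Let $\psi_k(s)$ be the logarithm of the product of the $k$ largest eigenvalues of $\Theta(e^{sT'}\mathbf V)$. Since

$$\psi_k(s)=2\log\bigl\|{\wedge^k}(e^{sT}\Theta^{1/2})\bigr\|,$$

this function is subharmonic, and $\psi_k(s)-\psi_k(0)\le2k\mu|s|$.

The discriminant is real analytic in $s$ and nonzero at $s=0$. Outside a closed null set, the eigenvalues are therefore simple and $\psi_k$ is smooth. At such a point $s$, let $U$ consist of the first $k$ eigenvectors. Applying $e^{(s+h)T}\Theta^{1/2}$ to the first $k$ right singular vectors of $e^{sT}\Theta^{1/2}$ gives

$$\psi_k(s+h)\ge\psi_k(s)+\log\det(U^{\rm H}e^{\bar hT^{\rm H}}e^{hT}U),$$

with equality at $h=0$. Comparing Laplacians at $h=0$, we obtain

$$\partial\bar\partial\psi_k(s)\ge\|TU\|_F^2-\|U^{\rm H}TU\|_F^2=\|(I-UU^{\rm H})TU\|_F^2. \tag{12}$$

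The Riesz measure of $\psi_k$ is nonnegative, with density $(2/\pi)\partial\bar\partial\psi_k$ where $\psi_k$ is smooth. By Jensen's formula on the circle of radius ${\rm e}\rho$, its mass in the disc $|s|<\rho$ is at most $2{\rm e}k\mu\rho$. Hence the mean of the right-hand side of (12) over this disc is at most ${\rm e}k\mu/\rho$.

Let $\phi(s)$ be the squared Frobenius norm of the strictly lower triangular part of $(u_i^{\rm H}Tu_j)_{i,j}$ at time $s$. It is at most the sum over $k$ of the right-hand sides of (12). By Fubini's theorem, there is a deterministic $s$ with $|s|<\rho$ such that

$$\mathbb E\,\phi(s)\le{\rm e}n^2\mu/\rho.$$

If $\phi(s)\le(2\mu)^{-2}$, then the upper triangular part of $(u_i^{\rm H}Tu_j)_{i,j}$ has an inverse of norm at most $2\mu$. Its principal minors are products of diagonal entries, so they have modulus at least $(2\mu)^{-n}$. If $\phi(s)$ is small enough in terms of $n$ and $\mu$, the principal minors of the whole matrix have modulus at least $(2\mu)^{-n}/2$. By Markov's inequality, we can thus fix $\rho=\rho(n,\mu)$ so that $g:=e^{sT'}$ satisfies

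$$\Pr(|\mathcal N(g\mathbf V)|\ge c_0)\ge1/2,\qquad\|g^{\pm1}\|\le e^{\mu\rho}. \tag{13}$$

*Step 3: return to $s=0$.* By Markov's inequality, $|a\circ g|\le3\|a\circ g\|_{L^2}$ with probability at least $8/9$. By (P1), $|b\circ g|\ge(cd)^{-d}\|b\circ g\|_{L^2}$ with probability at least $7/8$. These two events and the event in (13) have a common point, so

$$3\|a\circ g\|_{L^2}\ge c_0(cd)^{-d}\|b\circ g\|_{L^2}.$$

Composition with $g^{\pm1}$ acts on the finite-dimensional space of polynomials of degree at most $d$, with norm bounded in terms of $n$ and $\mu$. Hence $\|a\|_{L^2}\ge c_1\|b\|_{L^2}$.

Now apply (P1) to $a$ and Markov's inequality to $b$. With probability at least $1-\delta$, we get $|\mathcal N(\mathbf V)|\ge c_2\delta^{d+1}$. The number $|\mathcal N|$ is the product of all singular values of all the matrices $U_{\mathcal I}^{\rm H}TU_{\mathcal I}$, and each of these is at most $\mu$. Each of them is therefore at least $c_2\mu^{-n2^n}\delta^{d+1}$.

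This bound does not depend on $t$. With probability at least $1-\delta$, it holds for infinitely many of the values $t=1,1/2,1/3,\dots$. For every cut $k$, the span of $u_1,\dots,u_k$ tends to $\mathcal U_k$ as $t\to0$, and the bound passes to the limit. ∎

### 4.2 One moment and any truncation

For $M=1$, the law of $S$ is almost invariant under certain small rotations, and rotations commute with truncation. As in Wegner's estimate [20], we show that a nearly singular compression would change too quickly under these rotations to be likely.

**Proposition 4.** *Let $M=1$. With probability at least $1-\delta$,*
$$\|(U^{\rm H}TU)^{-1}\|\le(\mu n/\delta)^c$$
*for every cut $k$ and every orthonormal basis $U$ of $\mathcal U_k$.*

*Proof.* By a union bound, it suffices to treat one $k$.

The columns of $S$ have covariance $\Phi=FG(FG)^{\rm H}$. Since $TFG=FGT'$, we have $T^{\pm1}\Phi\,(T^{\pm1})^{\rm H}\preceq\mu^2\Phi$. We restrict to the invariant subspace $\mathcal R(\Phi)$ and use an orthonormal eigenbasis of $\Phi$. We may then assume that

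$$S=DV,\qquad D=\operatorname{diag}(d_1,d_2,\dots),\qquad d_1\ge d_2\ge\dots>0,\qquad\|D^{-1}T^{\pm1}D\|\le\mu.$$

We may also assume $k\le\operatorname{rank}S$, so that $k$ is almost surely a cut. By scaling, let $d_k=1$.

For all but countably many $\alpha$, the matrix $U^{\rm H}(T+\alpha I)U$ is almost surely nonsingular. Letting $\alpha\to0$ at the end, we may assume that $U^{\rm H}TU$ is almost surely nonsingular. Put

$$\Pi:=UU^{\rm H},\qquad R:=U(U^{\rm H}TU)^{-1}U^{\rm H},\qquad\Gamma:=TR-RT.$$

*Step 1: position of the subspace.* Let $V_{11}$ be the leading $k\times k$ block of $V$. By (P3), with probability at least $1-\delta/2$,

$$\|V\|\,\|V_{11}^{-1}\|\le\zeta:=4n^{3/2}/\delta.$$

We have $\sigma_k(S)\ge1/\|V_{11}^{-1}\|$ and $\sigma_{k+1}(S)\le\|V\|$. Expressing the left singular vectors through the right ones gives $\|D^{-1}\Pi\|\le\|V\|/\sigma_k(S)\le\zeta$.

The first $k$ columns of $S$, multiplied by $V_{11}^{-1}$, differ from the first $k$ columns of $D$ by at most $\zeta$. Hence $\|(I-\Pi)D\|\le2\zeta+1\le3\zeta$.

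Put $b:=60\mu^6\zeta$. Let $\Pi_-$, $\Pi_0$ and $\Pi_+$ project onto the coordinates with $d_i<1/b$, with $1/b\le d_i\le b$, and with $d_i>b$, respectively. Inserting factors $D$ and $D^{-1}$ gives

$$\|\Pi_-\Pi\|,\ \|\Pi_-T\Pi\|,\ \|\Pi_+(I-\Pi)\|,\ \|\Pi_+T^{-\rm H}(I-\Pi)\|\le\frac{3\mu\zeta}b=\frac1{20\mu^5}=:\theta. \tag{14}$$

*Step 2: a small singular value makes $\Pi_0\Gamma\Pi_0$ large.* Let $\sigma\le\mu$ be the least singular value of $U^{\rm H}TU$. Choose unit vectors $u,v\in\mathcal U_k$ with $\Pi Tu=\sigma v$ and $\Pi T^{\rm H}v=\sigma u$. Put $w:=(I-\Pi)Tu=Tu-\sigma v$.

Since $Rv=u/\sigma$ and $RTv=v$, we have $\sigma\Gamma v=w$. Moreover,

$$\sigma\|\Gamma\|\le2\mu,\qquad\mu^{-2}-\mu\sigma\le\|w\|^2\le\mu^2.$$

From (14) and the identity $v=T^{-\rm H}(\sigma u+(I-\Pi)T^{\rm H}v)$, we get

$$\|(I-\Pi_0)w\|\le3\mu\theta,\qquad\|(I-\Pi_0)v\|\le\mu\sigma+2\mu\theta.$$

It follows that

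$$\|w\|^2=\sigma\,w^{\rm H}\Gamma v\le\sigma\mu\|\Pi_0\Gamma\Pi_0\|+2\mu^3\sigma+10\mu^3\theta.$$

Since $10\mu^3\theta=\mu^{-2}/2$, this yields

$$1/\sigma\le2\mu^3\|\Pi_0\Gamma\Pi_0\|+6\mu^5. \tag{15}$$

*Step 3: $\Pi_0\Gamma\Pi_0$ is rarely large.* Let $i\neq j$ denote coordinates kept by $\Pi_0$. Let $\Xi$ be one of the skew-Hermitian matrices

$$e_ie_j^{\rm T}-e_je_i^{\rm T},\qquad{\rm i}(e_ie_j^{\rm T}+e_je_i^{\rm T}),\qquad{\rm i}\,e_ie_i^{\rm T}.$$

Replacing $S$ by $e^{t\Xi}S$, with $t$ real, replaces $U$ by $e^{t\Xi}U$. The function

$$h(t):=\det(U^{\rm H}e^{-t\Xi}Te^{t\Xi}U)$$

is a nonzero trigonometric polynomial of degree at most $2n$. It satisfies

$$h'(t)/h(t)=-\operatorname{tr}\bigl(\Gamma(e^{t\Xi}S)\,\Xi\bigr).$$

Factoring $h$ gives $|h'/h|\le2n+\sum_l|e^{{\rm i}t}-w_l|^{-1}$, with at most $4n$ roots $w_l$. For every $s>0$, we thus have $|h'/h|\le2n+4n/s$ outside a subset of $[0,1]$ of measure at most $4\pi ns$.

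Let $\delta'=\delta/(4n^2)$. Since $\|D^{-1}\Xi D\|\le b^2$, (P4) shows that the laws of $e^{t\Xi}S$ and $S$ differ by at most $\delta'$ for $0\le t\le t_0:=\delta'/(cnb^2)$. Take $s=\delta't_0/(4\pi n)$ and average over $t\in[0,t_0]$. This gives

$$\Pr\bigl(|\operatorname{tr}(\Gamma\Xi)|>2n+4n/s\bigr)\le2\delta'.$$

There are at most $n^2$ matrices $\Xi$ to consider, and each entry of $\Pi_0\Gamma\Pi_0$ is bounded by the largest of these traces. Hence $\|\Pi_0\Gamma\Pi_0\|\le(\mu n/\delta)^c$ with probability at least $1-\delta/2$. Together with (15), this completes the proof. ∎

### 4.3 Any number of moments without truncation

In this subsection we assume that $S(V)$ has rank $p$ for some $V$, and hence almost surely. Let $U$ be an orthonormal basis of $\mathcal U_p=\mathcal R(S)$.

**Proposition 5.** *Let $T$ be a fixed nonsingular polynomial in $C$, and let $r=\delta/(cn^3)$. With probability at least $1-\delta$, both*
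$$S(V)^{\rm H}T\,S(V+Y)\qquad\text{and}\qquad S(V)^{\rm H}T^{\rm H}S(V+Y)$$
*are nonsingular for all $Y$ with $\|Y\|_F\le r$.*

*Proof.* Write $V=(V_R+{\rm i}V_I)/\sqrt2$. Then $q:=\det(S(V)^{\rm H}TS(V))$ is a polynomial in $(V_R,V_I)$, or equivalently in the independent variables $\overline V$ and $V$. By (4), replacing $V$ by $T'^{-1}V$ and keeping $\overline V$ turns $q$ into $\det(S^{\rm H}S)$. Hence $q\not\equiv0$.

Apply (P2) to the real polynomial $f=q\bar q$ of degree $4p\le4n$. By Taylor's formula, with probability at least $1-\delta$, $f$ has no zero in the complex ball of radius $r$ around $(V_R,V_I)$. Neither have its factors $q$ and $\bar q=\det(S^{\rm H}T^{\rm H}S)$.

The complex displacement $(Y,-{\rm i}Y)/\sqrt2$ has norm $\|Y\|_F$. It changes $V$ to $V+Y$ and leaves $\overline V$ fixed. ∎

**Proposition 6.** *Let $T=C-zI$ be nonsingular. Suppose that the conclusion of Proposition 5 holds and that $\nu\ge\max(\|V\|,r)$. Then*
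$$\|(U^{\rm H}TU)^{-1}\|\le2\|T^{-1}\|\,\bigl(\|T'\|\,\|T'^{-1}\|\bigr)^{M/2}(\nu/r)^M.$$

*Proof.* Replacing the powers of $C$ in (3) by those of $T$ multiplies $S$ on the right by a constant nonsingular matrix. We may therefore assume that the $j$th block column of $TS$ is the $(j+1)$st block column of $S$ for $j<M$. Put

$$Z_1:=(S^{\rm H}TS)^{-1}S^{\rm H}S,\qquad Z_2:=(S^{\rm H}T^{\rm H}S)^{-1}S^{\rm H}T^{\rm H}TS.$$

Let $I_j$ be the $j$th block column of the $p\times p$ identity. Then $Z_1I_{j+1}=I_j$ and $Z_2I_j=I_{j+1}$ for $j<M$, so both are block companion matrices. Let $\Gamma_1$ be the $(M,1)$ block of $Z_1$, and let $\Gamma_2$ be the $(1,M)$ block of $Z_2$.

For a unit vector $a\in\mathbb C^L$, take $Y=-tT'^{-1}Vaa^{\rm H}$ in Proposition 5. By (4),

$$\frac{\det(S^{\rm H}TS(V+Y))}{\det(S^{\rm H}TS)}=\det\bigl(I-t\,(I\otimes a^{\rm H})Z_1(I\otimes a)\bigr).$$

This is nonzero for $|t|\le r/(\|T'^{-1}\|\nu)$. Hence the $M\times M$ companion matrix $(I\otimes a^{\rm H})Z_1(I\otimes a)$ has spectral radius at most $\|T'^{-1}\|\nu/r$. Its determinant is $\pm a^{\rm H}\Gamma_1a$. The norm is at most twice the numerical radius, so

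$$\|\Gamma_1\|\le2(\|T'^{-1}\|\nu/r)^M.$$

The second matrix in Proposition 5, with $Y=-tT'Vaa^{\rm H}$, gives $\|\Gamma_2\|\le2(\|T'\|\nu/r)^M$ in the same way.

Let $\mathcal Q:=TS(S^{\rm H}TS)^{-1}S^{\rm H}$. The nonzero eigenvalues of $\mathcal Q^{\rm H}\mathcal Q$ are those of $Z_2Z_1$. This product is block lower triangular, with diagonal blocks $\Gamma_2\Gamma_1,I,\dots,I$. Thus $\|\mathcal Q\|^2\le\max(1,\|\Gamma_1\|\|\Gamma_2\|)$. The claim follows from $U(U^{\rm H}TU)^{-1}U^{\rm H}=T^{-1}\mathcal Q$. ∎

Proposition 6 applies only at points of the resolvent set. We reach the target eigenvalues by interpolation from a small circle.

**Proposition 7.** *With probability at least $1-\delta$, $\mathcal U_p$ is $(\kappa n/\delta)^{c\eta M}$-separated.*

*Proof.* We use (P3) once and Proposition 5 at most $n(n+1)$ times, each with failure probability $\delta'=\delta/(3n^2)$. Thus $r=\delta'/(cn^3)\le1$ and $\|V\|_F\le\nu:=n/\sqrt{\delta'}$.

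Fix $\lambda\in\Lambda$. Apply Proposition 5 to $T(\lambda)$ with

$$Y=-(z-\lambda)G^{-1}T(\lambda)^{-1}(I-P)GV.$$

Then $T(\lambda)S(V+Y)=T(z)S(V)$. Hence the polynomial $\chi(z):=\det(U^{\rm H}T(z)U)$, of degree at most $p$, has no zero in the disc $|z-\lambda|\le r/(2\kappa^4\nu)$. Therefore

$$|\chi(z)/\chi(\lambda)-1|<0.11\qquad\text{for }|z-\lambda|\le\rho_1:=r/(20p\kappa^4\nu). \tag{16}$$

Choose a deterministic $\rho\in[\rho_1/2,\rho_1]$ such that the circle $|z-\lambda|=\rho$ has distance at least $\rho_1/(8m)$ from $\Lambda$. Let $\zeta_1,\dots,\zeta_p$ be equally spaced points on this circle. By (6), $\|T(\zeta_j)^{\pm1}\|\le2\kappa$ and

$$\|(C-\zeta_jI)^{-1}\|\le\kappa^2(8m/\rho_1)^\eta+4\kappa^2.$$

Proposition 6 now gives

$$\|(U^{\rm H}(C-\zeta_jI)U)^{-1}\|\le\beta_0:=(\kappa n/\delta)^{c\eta M}\qquad(1\le j\le p).$$

Let $\beta:=280p\kappa^2\beta_0$, and let $U_0=[X,X_2]$ be orthonormal with $\|U_0-U\|\le1/\beta$. As in Proposition 1, we obtain $\|(C_2-\zeta_jI)^{-1}\|\le2\beta_0$. By (10), the inverse of $U_0^{\rm H}T(\zeta_j)U_0$ then has norm at most $7\kappa\beta_0$. The matrix itself differs from $U^{\rm H}T(\zeta_j)U$ by at most $4\kappa/\beta$. Hence

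$$\left|\frac{\chi(\zeta_j)}{\det(C_2-\zeta_jI)}-1\right|\le\Bigl(1+\frac1{10p}\Bigr)^p-1<0.11.$$

With (16), this gives $|\det(C_2-\zeta_jI)/\chi(\lambda)-1|\le1/4$.

The determinant and the adjugate of $C_2-zI$ are polynomials of degree less than $p$. Their values at $\lambda$ are thus the means of their values at the $\zeta_j$. It follows that

$$\|(C_2-\lambda I)^{-1}\|\le\frac{5/4}{3/4}\cdot2\beta_0\le\beta.\qquad∎$$

## 5 Error analyses of the eigensolvers

Combining Sections 3 and 4, we obtain the main result.

**Theorem 1.** *Let $S$ be given by (3), where $V$ is a standard complex Gaussian matrix with $L\le n$ and $F$ is any fixed matrix commuting with $C$. Let $\kappa$ satisfy (6). Then each of the following statements holds with probability at least $1-\delta$.*

*(a) For any $M$, the input is $K$-good at every rank, with $K=K_0\,\delta^{-d}$. Here $K_0$ depends only on $n$ and $\kappa$, and $d$ depends only on $n$.*

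*(b) If $M=1$, the input is $K$-good at every rank, with $K=(\kappa n/\delta)^{c\eta}$.*

*(c) If $S(V)$ has rank $LM$ for some $V$, the input is $K$-good at rank $LM$, with $K=(\kappa n/\delta)^{c\eta^2M}$.*

*Proof.* For (a), apply Proposition 3 to $T(\lambda)$ for each $\lambda\in\Lambda$, with $\mu=\kappa^3$ and failure probability $\delta/n$. Then use Propositions 1 and 2, and note that $m,\eta\le n$. For (b), use Proposition 4 in place of Proposition 3. Statement (c) follows from Propositions 7 and 2. ∎

Under condition (2), Theorem 1 applies to all the methods of Section 2.2. In (a) and (b), a single event serves all ranks and all errors. The rank may therefore be chosen after inspecting the computed singular values.

The theorem turns bounds for the exact subspace into bounds for the output. Let $Y\in\mathbb C^{p\times m}$ be arbitrary, and insert $X=\widetilde SY+(X-\widetilde SY)$ in (7). Under (8) we have $\xi\le\sigma_k(\widetilde S)$, and so

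$$\varepsilon\le2\|X-SY\|+\bigl(\sigma_{k+1}(\widetilde S)+3\xi\bigr)\|Y\|.$$

The first term is the filtering error studied in [8, 9, 18]. The second contains the truncation error and the errors of the linear solves.

There is also an almost sure consequence. Fix the quadrature rule, solve exactly, and truncate after $\ell$ iterations. Apply (a) with $\delta=\ell^{-2}$ and use the Borel–Cantelli lemma. Almost surely, the input is $K_0\ell^{2d}$-good for all large $\ell$. If $\varepsilon=O(q^\ell)$ for some $q<1$, the errors in (9) are then $O(\ell^{2d}q^\ell)$. Thus the output converges at the geometric rate of the subspace error, even if the subspace as a whole does not converge and spurious Ritz values persist in $\Omega$.

## 6 Limits of the error bounds

### 6.1 Exponential dependence on the number of moments

**Theorem 2.** *Let $M\ge2$ and $\kappa\ge80M$. There are a matrix $A$ of order $4M+1$ and a disc $\Omega$, containing exactly one simple eigenvalue of $A$, such that (6) holds with $B=G=I$ and the following is true. For the $2M$-point trapezoidal rule with $L=\ell=1$, with probability at least $1/2$, the input is not $K$-good at rank $M$ for*
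$$K=\frac1{6\sqrt M}\Bigl(\frac\kappa{80M}\Bigr)^{M-1}.$$
*The failure occurs with exact solves.*

*Proof.* Let $N=2M$ and $\tau=1/\kappa$. Index $\mathbb C^{2N}$ cyclically, and let $|i|$ be the cyclic distance from $i$ to $0$. Put $d_i=\tau^{\max(M-|i|,0)}$, and define

$$A_2e_i=(d_{i+1}/d_i)\,e_{i+1},\qquad A=0\oplus A_2.$$

Then $\|A_2^{\pm1}\|=\kappa$ and $A_2^{2N}=I$. Condition (6) holds for $\Lambda=\{0\}$, with eigenvector $x=(1,0)$.

Let $\Omega$ be the disc $|z|<\rho<1$. The trapezoidal rule with nodes $z_j^N=-\rho^N$ gives

$$F=\bigl(I+(A/\rho)^N\bigr)^{-1}=1\oplus\frac{\rho^N}{1-\rho^{2N}}\,(A_2^N-\rho^NI).$$

Write $V=(v_*,v)$ and put $\gamma:=16M$. The ratio $|v_0|^2/\|v\|^2$ has the beta distribution with parameters $1$ and $2N-1$. Hence, with probability at least $3/4$, we have $v_*\ne0$ and $0<\|v\|^2\le\gamma|v_0|^2$. It suffices to show that each such $V$ fails to be $K$-good for all small $\rho$.

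Write $FV/v_*=(1,y)$. Then $\varepsilon\le\|y\|\to0$ as $\rho\to0$. Put $b_i=\tau^{\min(|i|,M)}v_i$. For a suitable scale $\alpha=\alpha(\rho)>0$ and $0\le j,l\le M$, we have

$$g_{jl}:=\frac{(A_2^ly)^{\rm H}A_2^jy}{\alpha}=\frac1{|v_0|^2}\sum_id_{i+N}^2\,b_{i-j}\,\overline{b_{i-l}}+o(1).$$

Here $d_i\le1$ and $d_{j+N}=1$. The triangle inequality for the cyclic distance and the Cauchy–Schwarz inequality give

$$g_{jj}\ge1-o(1),\qquad|g_{jl}|\le\gamma\,\tau^{|j-l|}+o(1).$$

Since $5\gamma\tau\le1$, Gershgorin's theorem shows that $(g_{jl})\succeq(1/2-o(1))I$. In particular $S$ has rank $M$, and (8) holds for small $\rho$.

Suppose that (9) holds. It gives a Ritz value $\theta=o(1)$ and a Ritz vector $\widetilde x=\sum_{j<M}\pi_jA^j(1,y)$ with $\pi_0=1+o(1)$. The Galerkin conditions include

$$\sum_{j=0}^{M-1}\pi_j\,(g_{j+1,l}-\theta g_{jl})=0\qquad(1\le l\le M-1).$$

Let $\zeta=5\gamma\tau\le1$, and let $j_*$ maximize $|\pi_j|\zeta^j$. If $j_*\le M-2$, the condition with $l=j_*+1$ gives

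$$1\le\gamma\sum_{j\ne j_*}(\tau/\zeta)^{|j-j_*|}+o(1)\le\frac12+o(1),$$

which is impossible. Hence $j_*=M-1$ and $|\pi_{M-1}|\ge(1-o(1))\zeta^{1-M}$. It follows that

$$\frac{\|\widetilde x-x\|}{\varepsilon}\ge\frac{\|\sum_j\pi_jA_2^jy\|}{\|y\|}\ge(1-o(1))\frac{\zeta^{1-M}}{\sqrt{2\gamma}}>K$$

for small $\rho$. This contradicts (9). ∎

For a simple eigenvalue and large $\kappa$, the worst-case constant without truncation is therefore $\kappa^{\Theta(M)}$.

### 6.2 Necessity of the hypotheses

In the first two examples, $\Omega$ is the unit disc, $B=I$, $L=k=2$ and $M=1$. The filter is $F=(I+A^N)^{-1}$ with $N$ even.

**A real input does not suffice.** Let $A=0\oplus\begin{pmatrix}0&2\\-2&0\end{pmatrix}$, and let $V$ be real Gaussian. Then $\varepsilon\to0$ as $N\to\infty$. In a real orthonormal basis $u_1,u_2$, the matrix $H$ is skew-symmetric and almost surely nonzero. The Ritz vectors are thus $(u_1\pm{\rm i}u_2)/\sqrt2$, and for every $N$ they make an angle of at least $\pi/4$ with the real target eigenvector. Shah [15] noted a related obstruction for real random compressions.

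**The gap condition cannot be dropped.** Let $A=\operatorname{diag}(-2,0,2)$, so that $S\to e_2v^{\rm H}$ for some $v\ne0$. Following [16, Example 1], put

$$w_1=(t/\sqrt2,\ \sqrt{1-t^2},\ t/\sqrt2)^{\rm T},\qquad w_2=(1,0,-1)^{\rm T}/\sqrt2.$$

Let $\widetilde S=w_1v^{\rm H}+t\,w_2v_\perp^{\rm H}$, where $v_\perp$ is a unit vector orthogonal to $v$. For large $N$, both $\xi$ and $\varepsilon$ are $O(t)$. Yet the Ritz vectors from $U_1^{\rm H}AU_1$ are $(w_1\pm w_2)/\sqrt2$. Keeping singular values at the level of the errors can therefore destroy the output.

**The SS–RR method needs a hypothesis on $B$.** Let

$$A=\begin{pmatrix}0&\bar\lambda\\\lambda&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

with $\lambda\in\Omega$ and $\bar\lambda\notin\Omega$. For $L=M=1$, projecting the pencil gives a real Ritz value, which cannot approach the nonreal eigenvalue $\lambda$. Failures of this kind are known; see [16, Example 3]. Theorem 1 still applies to the Beyn method, which projects $C$. The classification in [9] by the implicitly projected problem thus separates methods with different guarantees.

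## 7 Conclusions

We proved that a complex Gaussian input keeps the spurious Ritz values away from the target eigenvalues with high probability, uniformly in the filter and the truncation. For the methods of Section 2.2, and under condition (8), the output is then as accurate as the subspace up to a factor $K$. For target Jordan blocks of bounded size, $K$ is polynomial with one moment. Without truncation it is at most exponential in the number of moments, and this growth occurs. The results guarantee that accurate pairs are among those computed, and they do not remove the spurious ones.

We did not optimize the exponents, and the constant in Theorem 1(a) is not explicit. It remains open whether the bound in Theorem 1(c) holds after truncation. The SS–Hankel method also remains to be analyzed, as does the SS–RR method with a Euclidean SVD when $B\ne I$.
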